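# A REGRET TRICHOTOMY FOR TABULAR CONSTRAINED MDPS WITH LIPSCHITZ HARD-STOPPING RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study tabular episodic MDPs in which interaction ends once a known function $\Psi$ of the cumulative cost vector exceeds a budget $B$. The rule $\Psi$ may be any monotone, positively homogeneous, Lipschitz function. This covers knapsacks, monotone norms, and systems that survive the loss of some resources. No null action or feasible policy is assumed.

We prove that every such rule has one of three minimax regret rates. With $S$ states, $A$ actions, horizon $H$, at most $T$ episodes and $b=B/T$, the rate is:

- $H^2\sqrt{SAT/b}$ if $\Psi$ is convex;
- $H^{5/3}(SA/b)^{1/3}T^{2/3}$ if $\Psi$ is non-convex and each relevant resource can end the interaction by itself;
- $H^2(SA/b^2)^{1/3}T^{2/3}$ otherwise.

The upper and lower bounds match up to logarithms and constants depending on $\Psi$. Matching requires $S\ge4$, $A\ge2$, $H\ge3\log_2S$, $b/H$ below a constant, and $B$ above a burn-in. The burn-in is polynomial in $S,A,H$, with an extra factor $\sqrt T$ in the third class.

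For fixed $S,A,H$, a polylogarithmic budget allows sublinear regret in the first two classes, while the third needs a budget above order $\sqrt T$. For systems built from components that fail individually, we also find the exact fraction of the optimum attainable below that threshold.

## 1 INTRODUCTION

In bandits with knapsacks and constrained MDPs (CMDPs) with hard stopping, an agent collects reward until time or a resource runs out (Badanidiyuru et al., 2018; Brantley et al., 2020). Mistakes made while learning shorten the interaction.

Anonymous (2026) showed that this is less damaging than earlier bounds suggested. For one resource, and without a null action, their algorithm AOGD has worst-case leading regret $\widetilde O(H^2S\sqrt{AT/b})$. Regret therefore grows like a square root, and learning is possible with a polylogarithmic budget.

Many systems, however, do not stop at the first exhausted resource. A machine may carry a spare part, and a sensor network may work until $k$ of its nodes have died (Barlow and Proschan, 1975; Dietrich and Dressler, 2009). We ask for which stopping rules the two conclusions above remain true.

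A small example shows what can go wrong. A device works while either of two batteries has charge. Each of two actions drains one battery quickly and occasionally leaks from the other. The best plan sacrifices one battery and uses the action with the rarer leak. If the leak rates are of order $B/T$, comparing them takes about $T/B$ trials. When $B\ll\sqrt T$, these trials empty a battery before the comparison is finished.

**Our Model.** There are $d$ resources, and interaction stops when $\Psi(\text{cumulative cost})>B$. The rule $\Psi$ is known, monotone, positively homogeneous and Lipschitz. Regret is measured against the best strategy that knows the MDP and obeys the same rule.

**Our Results.** Two properties of $\Psi$ determine the regret rate: whether it is convex, and whether some resource is *expendable*. An expendable resource affects $\Psi$ but can never cause a stop alone. Table 1 lists the three resulting types.

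1. One algorithm attains all three rates, up to lower-order terms (Theorem 5.1). Its bound depends on the rule only through convexity, $d$, and two scalar constants. For one resource it also removes the $\sqrt S$ gap in the worst-case leading term of Anonymous (2026).
2. Each non-convex rule has a matching lower bound, under the size conditions in the abstract (Theorem 6.1 and Corollary 6.2). Within our class of rules, square-root regret is thus possible **exactly for convex rules**. Learning with a polylogarithmic budget is possible **exactly for rules with no expendable resource**.
3. Suppose a system works as long as one of its minimal working sets of components is intact, and let $\mathcal P$ be the family of these sets. For fixed problem sizes and $\operatorname{polylog}T\ll B\ll\sqrt T$, the fraction $1/|\mathcal P|$ of the optimum is attainable up to $o(T)$. No larger fraction can be guaranteed, even for bandits with $|\mathcal P|$ arms (Theorem 7.1).

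## 2 RELATED WORK

**Table 1.** Leading worst-case regret, omitting logarithms and constants depending on $\Psi$. The last column treats $S,A,H$ as fixed. The last three rates are tight under the conditions of Corollary 6.2.

| Result | Stopping rule | Regret | Budget for sublinear regret |
|---|---|---|---|
| AOGD (Anonymous, 2026) | one resource | $H^2S\sqrt{AT/b}$ | $\tilde\omega(1)$ |
| Type I | convex | $H^2\sqrt{SAT/b}$ | $\tilde\omega(1)$ |
| Type II | non-convex, no expendable resource | $H^{5/3}(SA/b)^{1/3}T^{2/3}$ | $\tilde\omega(1)$ |
| Type III | some expendable resource | $H^2(SA/b^2)^{1/3}T^{2/3}$ | $\tilde\omega(\sqrt T)$ |

**Bandits with knapsacks.** Badanidiyuru et al. (2018) stop when any resource is exhausted. Contextual versions use the same rule (Badanidiyuru et al., 2014; Agrawal et al., 2016; Han et al., 2023). Agrawal and Devanur (2014) allow convex constraints, and Kesselheim and Singla (2020) allow $\ell_p$ budgets. All these feasible regions are convex, and we know of no earlier minimax results for non-convex stopping regions. Our classification is in the spirit of those for partial monitoring (Bartók et al., 2014) and feedback graphs (Alon et al., 2015). Here the feedback is fixed and the stopping rule varies.

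**CMDPs.** The closest work is Anonymous (2026), from which we take the protocol, the benchmark and the type I lower bound. Their upper bound also adapts to the optimal value, which ours does not. Brantley et al. (2020) treat convex and knapsack constraints, and Liu et al. (2026) study the sample complexity of online CMDPs. Wu et al. (2021) learn all scalarizations of a vector-valued MDP at once. Miryoosefi and Jin (2022) combine reward-free exploration with approachability.

**Techniques.** We use fictitious optimistic observations as in Szita and Lőrincz (2008). Bonuses of order $1/n$ appear in Ménard et al. (2021) and Lee and Oh (2025), whose quasi-optimism induction is close to our Lemma A.3(a). We also use the $(1+1/H)$ recursion of Azar et al. (2017), betting martingales (Waudby-Smith and Ramdas, 2024), and the Prod update (Cesa-Bianchi et al., 2007) for approachability (Blackwell, 1956). Our hard MDP combines the tree of Domingues et al. (2021) with the cost amplification of Anonymous (2026).

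## 3 PRELIMINARIES

The MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial law. Each step yields a reward in $[0,1]$ and a cost vector in $[0,1]^d$. Conditional on the past, their means and the law of the next state depend only on the stage, state and action. These observations may be correlated. The model is unknown and is the same in every episode.

**Definition 3.1 (Stopping rule).** A rule is a coordinatewise nondecreasing function $\Psi:\mathbb R_+^d\to\mathbb R_+$ such that, for some $\Lambda\ge1$ and all $x\in\mathbb R^d_+$ and $t\ge0$,
$$\Psi(tx)=t\Psi(x),\qquad \Psi(\mathbf 1)=1,\qquad \Psi(x+t\mathbf 1)\le\Psi(x)+\Lambda t .$$
We delete any resource on which $\Psi$ does not depend.

By monotonicity, the last condition says that $\Psi$ is $\Lambda$-Lipschitz in the maximum norm. Homogeneity says that changing $B$ rescales the region where the process survives. After normalization, the definition covers every monotone Boolean combination of finitely many knapsack constraints.

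**Definition 3.2 (Types).** Let $\nu=\min_i\Psi(e_i)$, where $e_i$ is the $i$th unit vector. The rule has *type I* if it is convex, *type II* if it is non-convex and $\nu>0$, and *type III* if $\nu=0$.

A convex rule is subadditive, so $\Psi(e_i)=0$ would make it independent of resource $i$. The types are therefore disjoint. Subadditivity also lets us take $\Lambda=1$ in type I. Examples are:

- **Type I:** $\max_ix_i$, or any normalized monotone norm.
- **Type II:** $\min\{\max(x_1,x_2/2),\max(x_1/2,x_2)\}$, where one spare can replace either resource.
- **Type III:** the $k$th largest coordinate, for $2\le k\le d$.

Let $G_k^r,G_k^c$ be the reward and cost totals of episode $k$, and let $B=bT$ with $0<b\le H$. The first episode $k$ with $\Psi(\sum_{j\le k}G_j^c)>B$ ends the interaction and earns nothing. Write $\mathsf{Rew}_T$ for the credited reward. Write $\mathrm{OPT}_{\rm HS}$ for its largest expectation over strategies that know the model, and set
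$$\mathrm{Reg}=\mathrm{OPT}_{\rm HS}-\mathsf{Rew}_T .$$

We use the normalized quantities
$$\beta=\frac BH,\qquad \sigma=\frac bH=\frac\beta T,\qquad \chi=\max\{\nu,\sigma\},\qquad \xi=\frac{H^2SA}{B}.$$
The *loss vector* of a step is $(1-r,c)/H$. The loss vector $X_k\in[0,1]^{d+1}$ of episode $k$ is the sum over its steps. We split such vectors as $z=(z^0,z^c)$.

Let $\Pi$ be the set of deterministic Markov policies, and let $y(\pi)$ be the mean episode loss vector of $\pi$. Functions of policies are extended linearly to mixtures $q\in\Delta(\Pi)$. Put $\mathcal Y=\{y(q):q\in\Delta(\Pi)\}$ and
$$m(z)=\max\{\sigma,\Psi(z^c)\},\qquad \Phi(z)=\frac{\sigma(1-z^0)}{m(z)},\qquad v=\max_{y\in\mathcal Y}\Phi(y)\le1. \tag{1}$$
Without noise, a mixture with mean loss $z$ lasts $T\sigma/m(z)$ episodes and earns $HT\Phi(z)$. The function $\Phi$ is nonincreasing on $[0,1]^{d+1}$.

Vector inequalities, minima and positive parts are coordinatewise. The notation $\widetilde O$ hides only logarithms of $d,S,A,H,T,1/\delta$.

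## 4 ALGORITHM

The algorithm steers its cumulative loss toward a sum of target vectors. For a convex rule, an average of good targets is good, so the target may change in every episode. For a non-convex rule, the algorithm first *scouts* for one good target and then keeps it.

Fix $\varepsilon\in(0,1/(16\Lambda)]$ and $\delta\in(0,1)$, and set
$$\iota=\log\frac{32dHS^2AT}{\delta},\qquad \kappa=\frac{(d+1)\iota}{\varepsilon}+16HS\iota,\qquad \Gamma=5HSA\kappa\iota. \tag{2}$$

**Padded model.** A *row* is a triple $(h,s,a)$. We add one row at stage $0$, with zero loss, whose next state is the initial state.

Suppose that before episode $k$ a row has $n$ samples $(x_i,s_i')$ of step loss and next state. We pad them with $\kappa$ fictitious samples that leave the MDP. For a policy $\pi$, start from $\hat y_{H+1}=0$ and $p_{H+1}=0$, and use the samples of row $(h,s,\pi_h(s))$ to compute
$$\hat y_h(s)=\frac{\sum_i\big(x_i+\hat y_{h+1}(s_i')\big)}{n+\kappa},\qquad p_h(s)=\frac{\kappa+\sum_ip_{h+1}(s_i')}{n+\kappa}. \tag{3}$$
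Denote the stage-$0$ values by $\hat y_k(\pi)$ and $p_k(\pi)$. The exit probability $p_k(\pi)$ measures the remaining uncertainty about $\pi$. Define
$$\underline y_k=\frac{\hat y_k}{1+\varepsilon}-p_k\mathbf 1,\qquad \overline y_k=\frac{\hat y_k}{1-\varepsilon}+3p_k\mathbf 1. \tag{4}$$

**Backward planning.** For a probability vector $w\in\mathbb R^{d+1}$, start from $W_{H+1}=0$ and compute
$$W_h(s)=\min_a\frac{\sum_i\big(w\cdot x_i/(1+\varepsilon)+W_{h+1}(s_i')\big)-\kappa}{n+\kappa}, \tag{5}$$
using the samples of row $(h,s,a)$. The planner $\mathrm{Plan}_k(w)$ returns the stage-$0$ value $J_k(w)=\min_\pi w\cdot\underline y_k(\pi)$ and the policy of minimizing actions.

**Algorithm 1: Scout and Steer**

Set $\omega=\mathbf 1\in\mathbb R^{d+1}$. Begin in steering mode if $\Psi$ is convex, and in scouting mode otherwise. Store every trajectory. In each episode $k$, until interaction ends:

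*Scouting mode.*

1. Choose $q_k\in\arg\max_q\Phi(\underline y_k(q)_+)$ and put $\tilde z_k=\underline y_k(q_k)_+$.
2. If $p_k(q_k)>\varepsilon\,m(\tilde z_k)$, execute $\pi_k\sim q_k$.
3. Otherwise set $z^\dagger=\min\{\overline y_k(q_k),\mathbf 1\}$ and switch permanently to steering, starting with this episode.

*Steering mode.*

1. Set $w_k=\omega/\|\omega\|_1$ and $(J,\pi_k)=\mathrm{Plan}_k(w_k)$.
2. If $\Psi$ is convex, choose $z_k\in\arg\max\{\Phi(z):z\in[0,1]^{d+1},\ w_k\cdot z\ge J\}$. Otherwise set $z_k=z^\dagger$.
3. Execute $\pi_k$ and put $\gamma_k=(1-6\varepsilon)X_k-z_k$.
4. Update $\omega^j\leftarrow\omega^j(1+\varepsilon\gamma_k^j)$ for every $j$.

Steering uses one planner call per episode. Scouting solves a non-convex problem, and we make no claim about its running time.

## 5 REGRET UPPER BOUND GUARANTEES

**Theorem 5.1 (Upper bounds).** Let $\Psi$ be a rule. With probability at least $1-\delta$, Algorithm 1 has the following guarantees.

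(i) If $\Psi$ is convex and $\varepsilon=\sqrt{d\xi}$, then
$$\mathrm{Reg}\le\widetilde O\left(H^2\sqrt{\frac{dSAT}{b}}+\frac{H^4S^2A}{b}\right).$$

(ii) If $\Psi$ is non-convex and $\varepsilon=(d\xi/\chi)^{1/3}+(HS\xi/\chi)^{1/2}$, then
$$\mathrm{Reg}\le\widetilde O\left(\Lambda HT\left[\Big(\frac{d\xi}{\chi}\Big)^{1/3}+\Big(\frac{HS\xi}{\chi}\Big)^{1/2}\right]\right).$$

If the prescribed $\varepsilon$ exceeds $1/(16\Lambda)$, these bounds hold for any learner because $\mathrm{Reg}\le HT$.

In type II, $\chi\ge\nu$ is bounded below by a constant. In type III, $\chi=b/H$. This gives the last two rows of Table 1.

### 5.1 PROOF SKETCH

**1. Estimation (Lemma A.3).** Every achievable loss vector lies above some $\underline y_k(q)$. Conversely, every $\overline y_k(q)$ lies above some achievable vector, though not necessarily above the loss of $q$ itself. This weaker form of accuracy needs sharp concentration only for the optimal value functions of weighted losses, which saves a factor of $S$.

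**2. Steering (Lemma B.3).** In every coordinate and at all times, cumulative loss is at most $1+O(\varepsilon)$ times the sum of the targets, plus $O(\Gamma)$. Because the main error is multiplicative, it remains small for resources that are rarely used.

**3. Scouting (Lemma B.2).** Each scouting episode has exit probability above $\varepsilon m(\tilde z_k)$, and these probabilities sum to $O(\Gamma)$. Hence $\sum_km(\tilde z_k)=O(\Gamma/\varepsilon)$. If no resource is expendable, this controls all spending. Otherwise it controls only the number of episodes, at the price of a factor $1/\sigma$.

Up to the factor $\Lambda$, regret divided by $HT$ is then of order $\varepsilon+\Gamma/\beta$ for convex rules and $\varepsilon+\Gamma/(\varepsilon\chi\beta)$ for the others. Appendices A and B contain the proofs.

## 6 REGRET LOWER BOUND GUARANTEES

**Theorem 6.1 (Every non-convex rule is hard).** For each rule of type II or III there are constants $c_\Psi,C_\Psi>0$ with the following property. Suppose
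$$S\ge4,\qquad A\ge2,\qquad H\ge3\log_2S,\qquad C_\Psi H\le B\le c_\Psi HT .$$
Then every learner has an instance, with all rewards equal to one, on which
$$\mathbb E[\mathrm{Reg}]\ge c_\Psi HT\cdot\begin{cases}\min\{1,\xi^{1/3}\}&\text{in type II},\\ \min\{1,(\xi/\sigma)^{1/3}\}&\text{in type III}.\end{cases}$$

Since $\xi/\sigma=H^3SAT/B^2$, type III regret is linear whenever $B\le\sqrt{H^3SAT}$ in this range. Allowing the learner to skip episodes would not help, because deleting the skipped episodes cannot reduce its reward.

For type I we use Theorem 6.1 of Anonymous (2026). For one resource, it gives expected regret at least $c_0H^2\sqrt{S(A-1)T/b}$ when $H\ge4$, $S,A\ge2$, $b\le H/4$ and $B\ge C_0H^2S(A-1)$, where $c_0,C_0$ are universal. Since $\Psi(t\mathbf 1)=t$, giving all resources the same cost transfers this bound to every rule.

Taking $\delta=1/T$ in Theorem 5.1 and comparing its two terms gives the classification.

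**Corollary 6.2 (Trichotomy).** Fix a rule $\Psi$. Suppose $S\ge4$, $A\ge2$, $H\ge3\log_2S$ and $b\le c_\Psi H$. Suppose also that $B\ge C_\Psi H^5S^4A$ in types I and II, and $B\ge C_\Psi H^3S^2\sqrt{AT}$ in type III. Then the minimax expected regret equals the rate in Table 1, up to logarithms and constants depending on $\Psi$.

**Construction and proof idea.** The learner chooses between a known safe arm and $\Theta(HSA)$ risky arms. All risky arms are slightly worse than the safe arm, except possibly one that is slightly better. Non-convexity supplies two cost directions whose mixtures are worse than either alone, so trying the risky arms permanently reduces the value of the safe one.

In type II, the learner can afford about $\varepsilon T$ trials before losing an $\varepsilon$ fraction of its reward. In type III, the risky arms also drain an expendable resource at a constant rate, leaving only about $\varepsilon B/H$ trials. Appendix C builds these instances from an arbitrary rule of each type.

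## 7 BELOW THE SQUARE-ROOT THRESHOLD

Let $\mathcal P$ be a family of at least two nonempty subsets of $[d]$, none containing another. The rule
$$\Psi_{\mathcal P}(x)=\min_{P\in\mathcal P}\max_{i\in P}x_i$$
keeps the system running while some $P\in\mathcal P$ contains no exhausted resource. It has type III and $\Lambda=1$.

**Theorem 7.1 (Attainable fraction of the optimum).** Consider the rule $\Psi_{\mathcal P}$.

(a) There is a learner that, on every instance, satisfies
$$\mathbb E[\mathsf{Rew}_T]\ge\frac1{|\mathcal P|}\Big(\mathrm{OPT}_{\rm HS}-\widetilde O\big(HT(\sqrt{d\xi}+HS\xi)\big)\Big).$$

(b) Let $H=S=1$, $A=|\mathcal P|$ and $B\ge1$. Every learner has an instance with $\mathrm{OPT}_{\rm HS}=T$ and
$$\mathbb E[\mathsf{Rew}_T]\le\frac{T}{|\mathcal P|}+6B\sqrt{|\mathcal P|T}.$$

In the setting of (b), the fraction that can be guaranteed up to $o(T)$ is therefore exactly $1/|\mathcal P|$ for $\operatorname{polylog}T\ll B\ll\sqrt T$. By Theorem 5.1 it becomes one at $B=\tilde\omega(\sqrt T)$. For a system needing $k<d$ of its $d$ components, the jump is from $1/\binom dk$ to one. Appendix D gives the proof.

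## 8 CONCLUSION

For tabular MDPs with monotone, homogeneous, Lipschitz stopping rules, convexity decides whether regret grows like $\sqrt T$ or $T^{2/3}$. The presence of an expendable resource decides whether learning needs a polylogarithmic budget or one of order $\sqrt T$.

We have not determined the optimal burn-in, the optimal dependence on $d$, or the complexity of scouting. Non-Lipschitz rules, such as $\ell_p$ quasi-norms with $p<1$, lie outside the classification.

## 9 AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## REFERENCES

S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.

S. Agrawal, N. R. Devanur, and L. Li. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. *COLT*, 2016.

N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.

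Anonymous. Near-optimal regret for constrained MDPs with hard stopping. Submission to ICLR 2027, 2026.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. *Journal of the ACM*, 2018.

A. Badanidiyuru, J. Langford, and A. Slivkins. Resourceful contextual bandits. *COLT*, 2014.

R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

K. Brantley, M. Dudík, T. Lykouris, S. Miryoosefi, M. Simchowitz, A. Slivkins, and W. Sun. Constrained episodic reinforcement learning in concave-convex and knapsack settings. *NeurIPS*, 2020.

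N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

I. Dietrich and F. Dressler. On the lifetime of wireless sensor networks. *ACM Transactions on Sensor Networks*, 2009.

O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.

Y. Han, J. Zeng, Y. Wang, Y. Xiang, and J. Zhang. Optimal contextual bandits with knapsacks under realizability via regression oracles. *AISTATS*, 2023.

T. Kesselheim and S. Singla. Online learning with vector costs and bandits with knapsacks. *COLT*, 2020.

H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.

C. Liu, Y. Li, and L. F. Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076, 2026.

P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, and M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.

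S. Miryoosefi and C. Jin. A simple reward-free approach to constrained reinforcement learning. *ICML*, 2022.

I. Szita and A. Lőrincz. The many faces of optimism: A unifying approach. *ICML*, 2008.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 2024.

J. Wu, V. Braverman, and L. F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*, 2021.

## A CONFIDENCE CONSTRUCTION AND BACKWARD INDUCTION

### A.1 Concentration

We use Ville's inequality: a nonnegative supermartingale started at one ever exceeds $e^t$ with probability at most $e^{-t}$.

**Lemma A.1.** Let $Y_i\in[0,1]$ be adapted, with conditional means $\mu_i$, and let $\eta\in(0,1]$. With probability at least $1-2e^{-\iota}$, for all $n$,
$$\Big|\sum_{i\le n}(Y_i-\mu_i)\Big|\le\eta\sum_{i\le n}\mu_i+\frac\iota\eta .$$

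*Proof.* Since $e^t\le1+t+t^2$ on $[-1,1]$, the conditional mean of $e^{\pm\eta Y_i}$ is at most $e^{(\pm\eta+\eta^2)\mu_i}$. Apply Ville's inequality for each sign. ∎

Whether a row is visited is known before its outcome is drawn. Such supermartingales may therefore be restricted to the visits of one row. In the same way, they may be restricted to attempted episodes or to episodes of one mode.

For a probability vector $w$, let $V^w_h,Q^w_h$ be the minimal true values for the step loss $w\cdot x$. At row $(h,s,a)$, the variable
$$Y_i^w=w\cdot x_i+V^w_{h+1}(s_i')\in[0,1]$$
has conditional mean $Q^w=Q_h^w(s,a)$. On $[0,1]$ define
$$f(t)=\frac{\log(1+\varepsilon t)}{\varepsilon},\qquad g(t)=-\frac{\log(1-\varepsilon t)}{\varepsilon}.$$
Both vanish at zero, and
$$\frac1{1+\varepsilon}\le f'\le1\le g'\le\frac1{1-\varepsilon}\le2. \tag{A.1}$$

Let $\rho=\kappa/(n+\kappa)$ for a row with $n$ samples. Let $U_k(\pi)$ be the expected sum of $\rho$ along a trajectory of $\pi$ in the **true** MDP, using the counts before episode $k$. Write $U_k$ for $U_k(q_k)$ in a scouting episode and for $U_k(\pi_k)$ in a steering episode.

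**Lemma A.2 (Good event).** With probability at least $1-\delta$, all of the following hold.

**(E1)** For every row, attained count $n$ and probability vector $w$,
$$\sum_{i\le n}f(Y_i^w)\le nf(Q^w)+\kappa,\qquad \sum_{i\le n}g(Y_i^w)\ge ng(Q^w)-\kappa .$$

**(E2)** Take any row, attained count $n$, vector $w\ge0$ with $\|w\|_1\le1$, and function $F$ from states to $[0,3]$. Let $Z_i=w\cdot x_i+F(s_i')$, and let $\bar Z$ be its mean at that row. Then
$$\Big|\sum_{i\le n}Z_i-n\bar Z\Big|\le\frac{n\bar Z}{4H}+\kappa .$$

**(E3)** $\sum_kU_k\le\Gamma$, where the sum is over attempted episodes.

**(E4)** Over scouting episodes, $\sum_kX_k^c\le2\sum_ky^c(q_k)+\iota\mathbf 1$.

**(E5)** Over any initial segment of the steering episodes, and for each $j$,
$$\sum_k\log(1+\varepsilon\gamma_k^j)\le2\iota+\varepsilon\sum_kw_k\cdot\big((1-6\varepsilon)y(\pi_k)-z_k\big).$$

*Proof.* There are at most $2HSA$ rows, each visited at most $T$ times.

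(E1) For fixed $w$, both products $\prod_i(1\pm\varepsilon Y_i^w)/(1\pm\varepsilon Q^w)$ are nonnegative martingales. Each inequality thus holds with $(d+1)\iota/\varepsilon$ in place of $\kappa$, except with probability $e^{-(d+1)\iota}$.

Take a union bound over the probability vectors whose coordinates are multiples of $1/((d+1)T)$. There are at most $(3dT)^d\le e^{d\iota}$ of them, and they form a $1/T$-net in $\ell_1$. Both $Y_i^w$ and $Q^w$ are $1$-Lipschitz in $w$ for this norm. By (A.1), rounding $w$ changes either inequality by at most $4$, which $\kappa$ absorbs.

(E2) Apply Lemma A.1 with $\eta=1/(4H)$ to each coordinate of $Hx_i$ and each next-state indicator. Linear combination gives the claim, with additive term $4H\iota(1/H+3S)\le\kappa$.

(E3) The realized values of $\rho$ at one row sum to at most $\kappa(1+\log T)\le\kappa\iota$. Their sum within one episode is at most $2H$. Lemma A.1 with $\eta=1/2$ gives $\sum_kU_k\le4HSA\kappa\iota+8H\iota\le\Gamma$.

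(E4) Apply Lemma A.1 with $\eta=1$ to each resource.

(E5) A steering update multiplies $\|\omega\|_1$ by $1+\varepsilon w_k\cdot\gamma_k$. The conditional mean of this factor is at most $\exp\big(\varepsilon w_k\cdot((1-6\varepsilon)y(\pi_k)-z_k)\big)$. Apply Ville's inequality, and use $\omega^j\le\|\omega\|_1$ and $\log(d+1)\le\iota$.

The total failure probability is at most $[4HSA(S+d+2)+2d+3]e^{-\iota}\le\delta$. ∎

### A.2 Properties of the padded model

**Lemma A.3.** On the good event, for every episode $k$ and probability vector $w$:

(a) $J_k(w)\le\min_{y\in\mathcal Y}w\cdot y$.

(b) $\min_{y\in\mathcal Y}w\cdot y\le w\cdot\overline y_k(\pi)$ for every $\pi$.

(c) The policy $\pi$ returned by $\mathrm{Plan}_k(w)$ satisfies $(1-6\varepsilon)\,w\cdot y(\pi)\le J_k(w)+10U_k(\pi)$.

(d) Every $\pi$ satisfies $p_k(\pi)\le4U_k(\pi)$ and $y(\pi)\le2\hat y_k(\pi)+4U_k(\pi)\mathbf 1$.

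*Proof.* We omit the superscript $w$. Note that $V_0=\min_{y\in\mathcal Y}w\cdot y$.

(a) We show $W_h\le f(V_h)$ by backward induction. At a truly optimal action, (A.1) and the induction hypothesis bound the $i$th summand of (5) by $f(Y_i)$. By (E1),
$$W_h(s)\le\frac{nf(Q)}{n+\kappa}\le f(V_h(s)).$$
Finally, $f(V_0)\le V_0$.

(b) Put $\overline V_h=w\cdot\hat y_h/(1-\varepsilon)+3p_h$. We show $\overline V_h\ge g(V_h)$ by backward induction. At the action of $\pi$, (3), (A.1), (E1) and $g\le2$ give
$$(n+\kappa)\overline V_h(s)\ge\sum_ig(Y_i)+3\kappa\ge ng(Q)+2\kappa\ge(n+\kappa)g(Q).$$
Now use $Q\ge V_h(s)$, and at the end $g(V_0)\ge V_0$.

(c) Put $D_h=g(V_h)-W_h$. The proof of (a) and the bound $W_h\ge-1$ give $0\le D_h\le3$. At the action of $\pi$, let $Z_i=3\varepsilon\,w\cdot x_i+D_{h+1}(s_i')$. Since $(1-\varepsilon)^{-1}-(1+\varepsilon)^{-1}\le3\varepsilon$,
$$\frac{w\cdot x_i}{1+\varepsilon}+W_{h+1}(s_i')\ge g(Y_i)-Z_i .$$
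Write $\alpha=1+1/(4H)$. Summing over $i$ and using (E1), $g\le2$ and (E2) gives
$$(n+\kappa)\big(g(Q)-W_h(s)\big)\le4\kappa+\sum_iZ_i\le5\kappa+\alpha n\bar Z .$$
Because $g'\ge1$, it follows that
$$D_h(s)+\big(Q-V_h(s)\big)\le\alpha\bar Z+5\rho .$$
Multiply by $\alpha^h$, take expectations under $\pi$ in the true MDP, and sum over $h=0,\dots,H$. The $D$ terms telescope. Since $Q-V_h\ge0$ and $\alpha^{H+1}\le2$,
$$D_0+\mathbb E_\pi\sum_h\big(Q_h(s_h,a_h)-V_h(s_h)\big)\le6\varepsilon\,w\cdot y(\pi)+10U_k(\pi).$$
The expectation equals $w\cdot y(\pi)-V_0$, and $D_0\ge V_0-J_k(w)$. This proves (c).

(d) Let $P$ and $\bar x$ be the true transition law and mean loss of the row used by $\pi$. By (E2), and since $\bar x^j+P\hat y^j_{h+1}\le1$,
$$p_h\le\alpha Pp_{h+1}+2\rho,\qquad \hat y_h^j\ge\Big(1-\frac1{4H}\Big)\big(\bar x^j+P\hat y_{h+1}^j\big)-2\rho .$$
Unroll both recursions, using $\alpha^{H+1}\le2$ and $(1-1/(4H))^{H+1}\ge1/2$. ∎

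Parts (b) and (d) extend linearly to mixtures. Applying the minimax theorem to (a) and (b) gives
$$\text{for every }y\in\mathcal Y\text{ there is a mixture }q\text{ with }\underline y_k(q)\le y, \tag{A.2}$$
$$\text{for every mixture }q\text{ there is }y\in\mathcal Y\text{ with }y\le\overline y_k(q). \tag{A.3}$$

## B PROOF OF THE UPPER BOUND

### B.1 Benchmark conversion

**Lemma B.1.** $\mathrm{OPT}_{\rm HS}\le HT(v+2\varepsilon+\Lambda\Gamma/\beta)$.

*Proof.* Fix any strategy and let $\tau$ be its number of attempted episodes. The conditional mean $y_k$ of $X_k$ lies in $\mathcal Y$, because every state-action occupancy is realized by a mixture over $\Pi$.

On every path, $\Psi(\sum_{k\le\tau}X_k^c)\le\beta+\Lambda$. By Lemma A.1, except with probability $2de^{-\iota}\le1/T$,
$$\sum_{k\le\tau}y_k^c\le(1+2\varepsilon)\sum_{k\le\tau}X_k^c+\frac{2\iota}{\varepsilon}\mathbf 1 .$$
In that case $\Psi(\sum_{k\le\tau}y_k^c)\le(1+2\varepsilon)\beta+4\Lambda\iota/\varepsilon$. The average of $y_1,\dots,y_\tau$ lies in $\mathcal Y$, so (1) gives
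$$\sum_{k\le\tau}(1-y_k^0)\le v\max\Big\{\tau,\frac{\Psi(\sum_{k\le\tau}y_k^c)}{\sigma}\Big\}\le vT\Big(1+2\varepsilon+\frac{4\Lambda\iota}{\varepsilon\beta}\Big).$$
Expected credited reward is at most $H$ times the expectation of the left side. The failure event adds at most $H\le HT/\beta$. Finally, $\Gamma\ge5\iota/\varepsilon$. ∎

For the rest of this appendix we work on the good event. Sums over episodes include the episode that crosses the budget, if there is one.

### B.2 The cost of scouting

Let $n_{\rm sc}$ be the number of scouting episodes. Let $E_{\rm sc}=\|\sum_kX_k^c\|_\infty$, summed over those episodes. Both are zero for a convex rule.

**Lemma B.2.** $\sigma n_{\rm sc}\le4\Gamma/\varepsilon$ and $E_{\rm sc}\le27\Gamma/(\varepsilon\chi)$.

*Proof.* The scouting test, Lemma A.3(d) and (E3) give
$$\sigma n_{\rm sc}\le\sum_km(\tilde z_k)\le\frac1\varepsilon\sum_kp_k(q_k)\le\frac{4\Gamma}{\varepsilon}.$$
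In particular, $E_{\rm sc}\le n_{\rm sc}\le4\Gamma/(\varepsilon\sigma)$.

Suppose now that $\nu>0$. For each resource $j$, monotonicity gives $\nu\tilde z_k^j\le m(\tilde z_k)$. By (4),
$$\hat y_k(q_k)\le(1+\varepsilon)\big(\tilde z_k+p_k(q_k)\mathbf 1\big). \tag{B.1}$$
Lemma A.3(d) then yields $y^j(q_k)\le3m(\tilde z_k)/\nu+16U_k$. By (E4),
$$E_{\rm sc}\le\frac{24\Gamma}{\varepsilon\nu}+32\Gamma+\iota\le\frac{27\Gamma}{\varepsilon\nu},$$
where we used $\iota\le\Gamma$, $\nu\le1$ and $\varepsilon\le1/16$. ∎

### B.3 Targets and steering

**Lemma B.3.** Every steering episode satisfies
$$1-z_k^0\ge(1-8\Lambda\varepsilon)\frac{v\,m(z_k)}{\sigma}-8\varepsilon. \tag{B.2}$$
Over any initial segment of the steering episodes,
$$\sum_kX_k\le(1+16\varepsilon)\sum_kz_k+22\Gamma\mathbf 1. \tag{B.3}$$

*Proof.* We first prove (B.2) together with
$$J_k(w_k)\le w_k\cdot z_k. \tag{B.4}$$
Let $y^*\in\mathcal Y$ attain $v$.

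If $\Psi$ is convex, (B.4) holds by construction. By Lemma A.3(a), $y^*$ is a candidate for $z_k$. Hence $\Phi(z_k)\ge v$, which implies (B.2).

If $\Psi$ is non-convex, let $\tilde z$ be the scouting vector at the moment of switching, and put $\tilde m=m(\tilde z)\le1$. By (A.2) and $y^*\ge0$, some mixture has $\underline y(q)_+\le y^*$. Monotonicity of $\Phi$ then gives $\Phi(\tilde z)\ge v$. The exit probability is at most $\varepsilon\tilde m$, so (4) and (B.1) give
$$z^\dagger\le(1+3\varepsilon)\tilde z+5\varepsilon\tilde m\mathbf 1 .$$
Therefore $m(z^\dagger)\le(1+8\Lambda\varepsilon)\tilde m$ and
$$1-z^{\dagger0}\ge1-\tilde z^0-8\varepsilon\ge\frac{v\tilde m}{\sigma}-8\varepsilon .$$
These two bounds imply (B.2). By (A.3) and $\mathcal Y\subseteq[0,1]^{d+1}$, some $y\in\mathcal Y$ satisfies $y\le z^\dagger$. Lemma A.3(a) then gives (B.4) in every steering episode.

Now (B.4), Lemma A.3(c) and (E3) bound the right side of (E5) by $2\iota+10\varepsilon\Gamma\le11\varepsilon\Gamma$. On its left side, use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, and $(\gamma_k^j)^2\le X_k^j+z_k^j$. This gives
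$$(1-7\varepsilon)\sum_kX_k^j\le(1+\varepsilon)\sum_kz_k^j+11\Gamma .$$
Since $\varepsilon\le1/16$, (B.3) follows. ∎

### B.4 Proof of Theorem 5.1

Let $M=\sum_km(z_k)$, summed over all steering episodes. Then
$$\Psi\Big(\sum_kz_k^c\Big)\le M. \tag{B.5}$$
For a convex rule this follows from subadditivity. For a non-convex rule it follows from homogeneity, because all targets are equal.

If the budget is never crossed, then $M\ge\sigma(T-n_{\rm sc})=\beta-\sigma n_{\rm sc}$. If it is crossed, in either mode, (B.3) and (B.5) give
$$\beta<(1+16\varepsilon)M+\Lambda(22\Gamma+E_{\rm sc}).$$
In both cases,
$$M\ge(1-16\varepsilon)\beta-\Lambda(22\Gamma+E_{\rm sc})-\sigma n_{\rm sc}.$$

Count only steering rewards, and subtract one for a possibly discarded episode. Coordinate $0$ of (B.3), followed by (B.2), gives
$$\frac{\mathsf{Rew}_T}{H}\ge\sum_k(1-z_k^0)-16\varepsilon T-23\Gamma\ge(1-8\Lambda\varepsilon)\frac{vM}{\sigma}-24\varepsilon T-23\Gamma .$$
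Using $\beta=\sigma T\le T$ and $v\le1$, we obtain
$$v-\frac{\mathsf{Rew}_T}{HT}\le48\Lambda\varepsilon+\frac{45\Lambda\Gamma+\Lambda E_{\rm sc}+\sigma n_{\rm sc}}{\beta}. \tag{B.6}$$

By Lemmas B.1 and B.2, $\mathrm{Reg}/(HT)$ is $O(\varepsilon+\Gamma/\beta)$ for a convex rule. For a non-convex rule it is $O\big(\Lambda\varepsilon+\Lambda\Gamma/(\varepsilon\chi\beta)\big)$. From (2),
$$\frac\Gamma\beta=5\iota^2\xi\Big(\frac{d+1}{\varepsilon}+16HS\Big).$$
Substituting the prescribed values of $\varepsilon$ proves both parts. ∎

## C PROOF OF THE LOWER BOUND

In this appendix, $\varepsilon$ is a parameter of the hard instance.

### C.1 An MDP with one safe arm and many risky arms

Put $H_0=\lfloor H/3\rfloor\ge H/4$, $D=\lfloor\log_2(S/4)\rfloor$ and $\beta_0=B/H_0$. The reachable states are the nodes of a binary tree of depth $D$ and two absorbing states, *good* and *bad*. There are $2^{D+1}+1\le S$ of them.

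The first $D$ actions deterministically select a leaf. During each of the next $H_0$ stages, one action waits at the leaf, and every other action pulls a *risky arm*. This arm is indexed by the leaf, stage and action. It moves to the bad state with an arm-specific probability, and to the good state otherwise. Waiting throughout is the *safe arm*.

In the final $H_0$ stages, the cost per step is $u$ at a leaf, $e$ in the good state and $e+x$ in the bad state. The nonnegative vectors $u,e,x$ are chosen below, with $u,e+x\in[0,1]^d$. All other costs are zero, and all rewards are one. The stages fit because $D\le H/3$.

An episode thus amounts to choosing one arm, and the number of risky arms is
$$K=2^D(A-1)H_0\ge HSA/64 .$$
We measure cost in units of $H_0$, so the budget is $\beta_0$. If $\tau$ episodes are credited, the reward is $H\tau$.

In instance $0$, every risky arm reaches the bad state with probability $\theta$. In instance $i\in[K]$, arm $i$ instead has probability $\theta'\le\theta$.

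### C.2 Exploration forces an early choice

**Lemma C.1.** For every $C_1\ge1$ there is $c_2=c_2(C_1,\Lambda)>0$ with the following property. Let $1\le\beta_0\le T$, $0<\varepsilon\le1/4$, $0<\theta'\le\theta\le1/2$, $n_0\ge1$ and $T/4\le L\le T/(1+\varepsilon)$. Assume:

(i) $\Psi(Lu)\le\beta_0$ and $\Psi\big((1+\varepsilon)L(e+\theta'x)\big)\le\beta_0$.

(ii) Whenever real $a,n\ge0$ satisfy $a+n\le T$ and $\Psi(au+n(e+\theta x))\le\beta_0$, we have $a+n\le L$. If also $n\ge n_0$, then $a+n\le(1-\varepsilon)L$.

(iii) $T\theta\le C_1\beta_0$ and $\theta\le(1+6\varepsilon)\theta'$.

(iv) $n_0\theta\varepsilon^2\le c_2K$ and $\varepsilon^2\beta_0\ge1/c_2$.

Then every learner has expected regret at least $\varepsilon HT/64$ on one of the $K+1$ instances.

*Proof.* Constants in $O(\cdot)$ depend only on $C_1$ and $\Lambda$.

**Removing the noise.** Fix an instance. Call a vector of nonnegative real pull counts *feasible* if its total is at most $T$ and its mean cost has $\Psi$-value at most $\beta_0$. Let $F$ be the largest feasible total. By (i), $F\ge L$ in instance $0$, and $F\ge(1+\varepsilon)L$ in the others.

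The number of bad outcomes minus the sum of their conditional probabilities is a martingale. Let $M$ be its maximal absolute value, and put $\Delta=\Lambda M/\beta_0$. For any strategy, Doob's inequality gives $\mathbb EM\le2\sqrt{T\theta}$, so $\mathbb E\Delta=O(\beta_0^{-1/2})$.

By the Lipschitz property and homogeneity, the credited pull counts divided by $1+\Delta$ are feasible. In particular,
$$\tau\le(1+\Delta)F. \tag{C.1}$$

By monotonicity, $F$ is attained using only the safe arm and a cheapest risky arm. An informed strategy can interleave these so that each count stays within one of its proportional share. After $t$ episodes, its cost has $\Psi$-value at most $t\beta_0/F+\Lambda(M+1)$. Hence $\mathrm{OPT}_{\rm HS}/H\ge F-O(T/\sqrt{\beta_0})$. Together with (C.1), this gives
$$\frac{\mathbb E[\mathrm{Reg}]}{H}\ge\mathbb E(F-\tau)_+-O\big(T/\sqrt{\beta_0}\big). \tag{C.2}$$

**Testing.** Let $n$ be the number of credited risky pulls. Define
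$$\mathcal G=\{\Delta\le\varepsilon/2\},\qquad \mathcal A=\{n<2n_0,\ \tau\le(1+\varepsilon/2)L\}.$$
For small $c_2$, Markov's inequality and (iv) give $\mathbb P_0(\mathcal G)\ge0.9$.

On $\mathcal G$ in instance $0$, applying (ii) to the rescaled counts gives $\tau\le(1+\varepsilon/2)L$. On $\mathcal G\setminus\mathcal A$ we must therefore have $n\ge2n_0$, and (ii) gives
$$\tau\le(1+\varepsilon/2)(1-\varepsilon)L\le(1-\varepsilon/2)L .$$
So if $\mathbb P_0(\mathcal A)\le1/2$, then $\mathbb E_0(F-\tau)_+\ge\varepsilon L/5$.

Suppose instead that $\mathbb P_0(\mathcal A)>1/2$. Stop the history after risky pull number $\lceil2n_0\rceil\le3n_0$, or at termination if that comes first. This stopped history determines $\mathcal A$. The Bernoulli divergence satisfies
$$\mathrm{kl}(\theta,\theta')\le\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\le72\varepsilon^2\theta .$$
By the chain rule, the laws of the stopped history satisfy $\sum_{i=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le216n_0\varepsilon^2\theta$. For small $c_2$, some $i$ has divergence at most $1/8$. Pinsker's inequality gives $\mathbb P_i(\mathcal A)\ge1/4$, so $\mathbb E_i(F-\tau)_+\ge\varepsilon L/8$.

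In either case, some instance has $\mathbb E(F-\tau)_+\ge\varepsilon T/32$. By (iv), the error term in (C.2) is at most $\varepsilon T/64$ for small $c_2$. ∎

It remains to satisfy (i)–(iv). Below, all constants depend only on $\Psi$. The hypotheses of Theorem 6.1 let us assume that $\beta_0$ is sufficiently large and $\beta_0/T$ is sufficiently small.

### C.3 Type II

**Two incompatible directions.** Since $\Psi$ is non-convex, there is a segment on which its restriction $\phi(t)$, $t\in[0,1]$, lies somewhere above its chord $\ell(t)$. Choose $\eta>0$ so that $\phi(t)-\ell(t)-\eta t(1-t)$ is positive somewhere. Let $(t_0,t_1)$ be a maximal interval of positivity, and let $x_0,x_1$ be the points of the segment at $t_0,t_1$.

By continuity, the difference vanishes at $t_0$ and $t_1$. Homogeneity then gives, for $a,n>0$,
$$\Psi(ax_0+nx_1)\ge a\Psi(x_0)+n\Psi(x_1)+\eta(t_1-t_0)^2\frac{an}{a+n}.$$
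This inequality forces $x_0,x_1\ne0$. Since $\nu\|z\|_\infty\le\Psi(z)$, we can rescale them to $x',x\in[0,1]^d$ with $\Psi(x')=\Psi(x)=\nu$. For some $c_1\in(0,1]$,
$$\Psi(ax'+nx)\ge\nu\big(a+n+c_1\min\{a,n\}\big)\qquad(a,n\ge0). \tag{C.3}$$

**The instance.** Set $L=T/2$, $\theta_0=\beta_0/(\nu L)$ and
$$u=\theta_0x',\qquad e=0,\qquad \theta'=\frac{\theta_0}{1+\varepsilon},\qquad \theta=(1+4\varepsilon)\theta_0,\qquad n_0=\frac{\varepsilon L}{c_1}.$$
Conditions (i) and (iii) hold, and $\theta\le1/2$ because $\beta_0/T$ is small.

By (C.3), any pair in (ii) satisfies
$$a+(1+4\varepsilon)n+c_1\min\{a,n\}\le L .$$
Thus $a+n\le L$. If $a\ge n\ge n_0$, then $a+n\le(1-\varepsilon)L$. If $a<n$, then $a+n\le L/(1+2\varepsilon)\le(1-\varepsilon)L$. This proves (ii).

Finally, $n_0\theta\varepsilon^2=O(\varepsilon^3\beta_0)$. Choose $\varepsilon=c\min\{1,(K/\beta_0)^{1/3}\}$ with $c$ small, so that the first part of (iv) holds. Since $\varepsilon^2\beta_0\ge c^2\beta_0^{1/3}$, the second part and $n_0\ge1$ hold for large $\beta_0$. As $K/\beta_0\ge\xi/256$, Lemma C.1 proves the type II bound.

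### C.4 Type III

**A point where the expendable resource matters.** Choose $i$ with $\Psi(e_i)=0$, and put $e=e_i/2$. Since $\Psi$ depends on resource $i$, there are $z$ and $s_1>0$ with $\Psi(z+s_1e)>\Psi(z)$. By continuity, we may take all coordinates of $z$ positive.

Put $\eta_0=(\Psi(z+s_1e)-\Psi(z))/(2s_1)$. Let $s_0$ minimize $\Psi(z+se)-\eta_0s$ on $[0,s_1]$. Then $s_0<s_1$, and for all $s\ge0$,
$$\Psi(z+s_0e+se)\ge\Psi(z+s_0e)+\eta_0\min\{s,s_1-s_0\}.$$
Rescale $z+s_0e$ to a vector $x\in(0,1/2]^d$, and put $\psi=\Psi(x)>0$. For some $c'>0$,
$$\Psi(x+se)\ge\psi\big(1+c'\min\{s,1\}\big). \tag{C.4}$$

Define the room left in direction $x$ by
$$\lambda(s)=\max\{t\ge0:\Psi(tx+se)\le\psi\}.$$
This function is nonincreasing and upper semicontinuous, with $\lambda(0)=1$. Since $\Psi(tx+se)\le\Psi(se)+\Lambda t=\Lambda t$, its limit $\lambda_\infty$ is positive. Apply (C.4) at $s/\lambda(s)\ge s$ and use homogeneity. With $c_1=c'/(1+c')$, we obtain
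$$\lambda(s)\le\frac1{1+c'\min\{s,1\}}\le1-c_1\min\{s,1\}. \tag{C.5}$$

**Choosing the scale.** Put $\beta_1=\beta_0/\psi$ and $\bar\lambda(n)=\beta_1\lambda(n/\beta_1)$. Then $\Psi(tx+ne)\le\beta_0$ holds exactly when $t\le\bar\lambda(n)$. Set
$$\eta=\min\{\lambda_\infty,c_1/2\}\,\frac{\beta_1}{T}.$$
For sufficiently small $\beta_0/T$, we have $\beta_1\le c_1T/8$. Because $\lambda$ converges, we also have $\bar\lambda(c_1T/8)-\bar\lambda(T)\le\eta T/2$.

Let $n^*$ maximize $\bar\lambda(n)+\eta n$ on $[c_1T/8,T]$. Comparison with $n=T$ shows that $n^*\ge T/2$.

**The instance.** For $\varepsilon\le c_1/12$, set
$$L=\frac{n^*}{1+\varepsilon},\quad \alpha=\frac{\beta_1}{L},\quad u=\alpha x,\quad \theta'=\frac{\bar\lambda(n^*)}{n^*},\quad \theta=(1+6\varepsilon)\theta',\quad n_0=\frac{2\varepsilon\beta_1}{c_1}.$$
Conditions (i) and (iii) hold, and $\alpha,\theta\le1/2$ for small $\beta_0/T$. By (C.5), $\theta'\le(1-c_1)\alpha$, so $\theta\le(1-c_1/2)\alpha$. The choice of $\eta$ then gives
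$$\eta\le\theta',\qquad \theta+\eta\le\alpha. \tag{C.6}$$

To check (ii), suppose $a+n\le T$ and $a\alpha+n\theta\le\bar\lambda(n)$.

*Case $n\le c_1T/8$.* By (C.5), $a\le L(1-c_1\min\{n/\beta_1,1\})$. Both $n$ and $\beta_1$ are at most $c_1L/2$, so $n\le\frac{c_1}2L\min\{n/\beta_1,1\}$. Hence
$$a+n\le L\Big(1-\frac{c_1}2\min\{n/\beta_1,1\}\Big).$$
This is at most $L$, and at most $(1-\varepsilon)L$ when $n\ge n_0$.

*Case $n>c_1T/8$.* By (C.6) and the choice of $n^*$,
$$(a+n)(\theta+\eta)\le\bar\lambda(n)+\eta n\le n^*(\theta'+\eta).$$
Also, $(\theta+\eta)/(\theta'+\eta)\ge1+3\varepsilon$. Thus $a+n\le(1+\varepsilon)L/(1+3\varepsilon)\le(1-\varepsilon)L$.

Finally, $n_0\theta\varepsilon^2=O(\varepsilon^3\beta_0^2/T)$. Choose $\varepsilon=c\min\{1,(KT/\beta_0^2)^{1/3}\}$ with $c$ small. Since $T\ge\beta_0$, we again have $\varepsilon^2\beta_0\ge c^2\beta_0^{1/3}$. So (iv) and $n_0\ge1$ hold for large $\beta_0$. As $KT/\beta_0^2\ge\xi/(1024\sigma)$, Lemma C.1 completes the proof of Theorem 6.1. ∎

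## D PROOF FOR BUDGETS BELOW THE THRESHOLD

*Proof of Theorem 7.1(a).* For $P\in\mathcal P$, the rule $\Psi_P(x)=\max_{i\in P}x_i$ is convex. Let $v_P$ be its value in (1). Since $\Psi_{\mathcal P}=\min_P\Psi_P$, we have $v=\max_Pv_P$.

Choose $P$ uniformly at random and run Algorithm 1 for $\Psi_P$, with $\varepsilon=\sqrt{d\xi}$ and $\delta=1/(2T)$. If $\varepsilon>1/16$, the claim is trivial. The real interaction lasts at least as long as this run, because $\Psi_{\mathcal P}\le\Psi_P$.

With probability at least $1/|\mathcal P|$, the chosen set has $v_P=v$. Conditional on such a choice, (B.6) shows that the expected reward is at least
$$HTv-\widetilde O\big(HT(\sqrt{d\xi}+HS\xi)\big).$$
Every other choice gives nonnegative reward. Lemma B.1 finishes the proof. ∎

*Proof of Theorem 7.1(b).* Write $J=|\mathcal P|$. We may assume $J\le T$, since otherwise the bound exceeds $T$.

There is one arm for each $P\in\mathcal P$, and each gives reward one. Arm $P$ costs one unit of every resource outside $P$. With probability $\theta=(JT)^{-1/2}$ it also *leaks*, costing one unit of every resource in $P$. A hidden arm $P^*$ never leaks, so $\mathrm{OPT}_{\rm HS}=T$.

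At most one arm can receive more than $B$ credited pulls. Indeed, if two different arms $P,P'$ did, every unexhausted resource would lie in $P\cap P'$. This intersection contains no member of $\mathcal P$.

Put $t_0=\lfloor JB\rfloor+1\le2JB$. If $t_0$ episodes are credited, exactly one arm has more than $B$ pulls among them. Call it the *leader*.

In the reference instance where no arm leaks, some arm becomes the leader with probability at most $1/J$. Take this arm as $P^*$. The real and reference runs can be coupled to agree through episode $t_0$, except with probability $\theta t_0$. Unless $P^*$ becomes the leader, it receives at most $t_0$ credited pulls. Its expected number of credited pulls is therefore at most $T(1/J+\theta t_0)+t_0$.

Each leaking episode costs one unit of every resource, so at most $B+1$ leaks occur. The expected total number of pulls of the other arms is thus at most $(B+1)/\theta$. Altogether,
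$$\mathbb E[\mathsf{Rew}_T]\le\frac TJ+2JB\theta T+2JB+\frac{2B}{\theta}\le\frac TJ+6B\sqrt{JT}.\qquad∎$$
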